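\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Recovery in Max-norm Clustering:\\
A Corrected Guarantee with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact recovery theorem of Jalali and Srebro for max-norm clustering is
false as stated, for every number of clusters $k\geq 2$. It becomes true when
one factor $k$ is deleted from its range of multipliers. We give a short
elementary proof of a stronger form of this corrected statement, which
tolerates noise level $1/(k+4)$ for clusters of arbitrary sizes. At noise
level $1/(k+2)$, recovery can fail for every multiplier.
\end{abstract}

\section{Introduction}
Correlation clustering \cite{BBC} asks for a partition of the nodes of a graph
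that minimizes the number of \emph{disagreements}: missing edges inside
clusters and present edges between them. The problem is NP-hard. Jalali and
Srebro \cite{JS} relaxed it using the max-norm. Their main theorem asserts that
the relaxation returns an underlying clustering exactly when each node
disagrees with only a small fraction of each cluster.

Our aim is a simpler proof of that theorem. No proof of the printed statement
is possible, since it has a counterexample on $20$ nodes
(Section~\ref{sec:original}). What we prove is Theorem~\ref{thm:main}. It
implies the printed statement with one factor $k$ removed, and it needs no
assumption on the cluster sizes. Lemma~\ref{lem:limits} shows that a
correction of this order is unavoidable. The proof, in
Appendix~\ref{app:main}, compares objective values directly and uses nothing
beyond the Cauchy--Schwarz inequality.

\subsection{Relationship to Dual Certificate Proofs}
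The closest work is \cite{JS} and its trace-norm predecessor \cite{JCSX}. Both
follow the method of sparse plus low-rank decomposition \cite{CSPW,HKZ}, which
constructs a dual certificate. In \cite{JS} this involves a variational formula
for the max-norm, a family of its subgradients, a transversality lemma, and
infinite series of alternating projections that are estimated in three norms.
We use none of these. We do keep one standard idea from these papers: a matrix
with small absolute row and column sums has a small bilinear form. We know of
no earlier correction or alternative proof of the theorem of \cite{JS}.

\subsection{Other Related Approaches}
Two other ideas in the proof are borrowed. Comparing the average of a matrix of
small max-norm over a regular graph with its overall average comes from
deterministic matrix completion \cite{HSS,BDH}. Our disagreement graphs need
not be regular, so we equalize their row and column sums by adding a rank-one
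matrix. This is the correction used to round transport plans in
\cite[Algorithm~2]{AWR}. We prove what we need of both.

\section{Problem Setup}
Let $A\in\{0,1\}^{n\times n}$ be symmetric with unit diagonal. The
\emph{clustering matrix} of a partition of the nodes has entry $1$ at $(u,v)$
if $u$ and $v$ share a cluster, and $0$ otherwise. Correlation clustering
minimizes $\|A-K\|_1=\sum_{u,v}|A_{uv}-K_{uv}|$ over clustering matrices $K$.

Fix an underlying partition $C_1,\ldots,C_k$ with clustering matrix $K^*$, and
put
\[
n_i=|C_i|,\qquad n_{\min}=\min_i n_i,\qquad S=\sum_i n_i^2 .
\]

\section{Max-Norm Relaxation}
Write $|\cdot|$ for Euclidean length. The max-norm $\|K\|_{\max}$ is the least
$\rho$ for which there are vectors $l_u,r_v$ with
\begin{equation}\label{eq:factor}
K_{uv}=\ip{l_u}{r_v},\qquad |l_u|^2\leq\rho,\qquad |r_v|^2\leq\rho
\qquad\text{for all }u,v.
\end{equation}
This is the definition in \cite{JS}, with the two factors scaled equally. A
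clustering matrix has max-norm $1$: assign orthonormal vectors to the clusters,
and note that an entry equal to $1$ forces $\rho\geq1$.

For $0<\mu<1$, the relaxation of \cite{JS} minimizes
$\frac{1-\mu}{n^2}\|A-K\|_1+\mu\|K\|_{\max}$ over all real $n\times n$
matrices. After rescaling, its objective is
\begin{equation}\label{eq:F}
F(K)=\|A-K\|_1+tS\,\|K\|_{\max},\qquad t=\frac{\mu n^2}{(1-\mu)S}.
\end{equation}
Each $t>0$ corresponds to exactly one $\mu\in(0,1)$.

\subsection{Theoretical Guarantee}
We measure noise by the quantity called $D_{\max}$ in \cite{JS},
\[
D=\max_{u,i}\ \frac{1}{n_i}\sum_{v\in C_i}|A_{uv}-K^*_{uv}| .
\]
We first record what no guarantee in terms of $D$ can achieve.

\begin{lemma}\label{lem:limits}
Let $k\geq2$. The following instances exist, with $k$ clusters of equal size.
\begin{itemize}
\item[(a)] An instance with $D=1/10$ in which $K^*$ does not minimize $F$ at
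$t=1/6$.
\item[(b)] For each integer $h\geq3$, an instance with $D=1/h$ in which $K^*$
does not minimize $F$ if $t<(k-2)D$ or $t>1-2D$. When $h=k+2$, another
clustering has as few disagreements as $K^*$, so $K^*$ is not the unique
minimizer for any $t$.
\end{itemize}
\end{lemma}

The next theorem comes close to these limits.

\begin{theorem}\label{thm:main}
Suppose $D<1/4$, and define $d\in[0,1/2)$ by $d(1-d)=D$. If
\begin{equation}\label{eq:window}
\frac{kd}{1-d}<t<1-2d,
\end{equation}
then $K^*$ is the unique minimizer of $F$. It is then also the unique minimizer
of $\|A-K\|_1$ subject to $\|K\|_{\max}\leq1$, and the unique optimal
correlation clustering.
\end{theorem}

\noindent{\bf Remark 1:} The interval \eqref{eq:window} is non-empty whenever
$D\leq 1/(k+4)$, whatever the cluster sizes. This is clear if $d=0$. Otherwise
$kD\leq1-4D=(1-2d)^2$, and so
\[
\frac{kd}{1-d}=\frac{kD}{(1-d)^2}\leq\frac{(1-2d)^2}{(1-d)^2}<1-2d .
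\]

\noindent{\bf Remark 2:} By Lemma~\ref{lem:limits}(b), $k+4$ cannot be replaced
by $k+2$. We do not determine the exact threshold between the two. Since
$d=D+O(D^2)$, the lemma also shows that, to first order in $D$, the upper end
of \eqref{eq:window} is optimal, and the factor $k$ at the lower end cannot be
reduced below $k-2$.

\subsection{Comparison to the Original Guarantee}\label{sec:original}
In our notation, Theorem~1 of \cite{JS} reads as follows.

\begin{claim}
Let $\beta=S/(kn_{\min}^2)$. If $D<\frac1{k+1}$ and
$\beta\leq\frac{(1-3D)^2}{(1+D)D}$, then $K^*$ is the unique minimizer of $F$
for every $\mu$ with
\begin{equation}\label{eq:JS}
\frac{1+D}{(1-3D)\,n_{\min}^2}<\frac{(1-\mu)k}{\mu n^2}<\frac{(1-3D)\,k}{DS}.
\end{equation}
\end{claim}

As $\beta\geq1$, the hypotheses give $8D^2-7D+1\geq0$ and $D<1/2$, hence
$D<1/5$. In terms of $t$, condition \eqref{eq:JS} is
\begin{equation}\label{eq:JSt}
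\frac{D}{1-3D}<t<\frac{1-3D}{(1+D)\beta}.
\end{equation}

\paragraph{The Claim is false for every $k\geq2$.}
The instance of Lemma~\ref{lem:limits}(a) has $\beta=1$ and $D=1/10$. It meets
the hypotheses for $2\leq k\leq8$, and \eqref{eq:JSt} reads $1/7<t<7/11$. Yet
recovery fails at $t=1/6$. For $k=2$, explicitly,
\[
A=\begin{bmatrix}J-P&P\\P&J-P\end{bmatrix}
=K^*+\begin{bmatrix}I\\-I\end{bmatrix}\begin{bmatrix}-P&P\end{bmatrix},
\]
where $J$ is the $10\times10$ all-ones matrix and $P$ is the adjacency matrix
of a perfect matching on $10$ nodes. This shows $\|A\|_{\max}\leq2$. With
$\mu=1/13$, condition \eqref{eq:JS} reads $11/700<6/100<7/100$, but
$F(A)\leq200/3<220/3=F(K^*)$.

For every $k\geq4$, take Lemma~\ref{lem:limits}(b) with $h=k+2$. Then
$D=1/(k+2)\leq1/6$ and $(1-3D)^2\geq1/4>(1+D)D$, so the hypotheses hold and
\eqref{eq:JSt} is non-empty. Here the conclusion fails for \emph{every} $\mu$.

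One step that fails in \cite{JS} is the verification of condition (d) for the
dual variable. It assumes that restricting a block-constant matrix to the
disagreements shrinks its trace-norm by a factor $D$. However, $J$ and its
restriction $P$ both have trace-norm $10$.

\paragraph{The Claim is true once $k$ is deleted from the last term of
\eqref{eq:JS}.}
This deletion changes the lower end of \eqref{eq:JSt} to $kD/(1-3D)$. Since
$D<1/5$, we have $d<1/3$, so $3D\geq2d$ and $1-3D\leq1-2d\leq(1-d)^2$. Therefore
\[
\frac{kd}{1-d}=\frac{kD}{(1-d)^2}\leq\frac{kD}{1-3D}
\qquad\text{and}\qquad
\frac{1-3D}{(1+D)\beta}\leq1-2d .
\]
The corrected interval thus lies inside \eqref{eq:window}, and
Theorem~\ref{thm:main} applies. For $k=1$ this proves the Claim as printed. The
corrected interval can be empty, for example when $\beta$ is large, whereas
\eqref{eq:window} does not depend on $\beta$.

\subsection{Comparison to the Trace-Norm Guarantee}
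The benchmark in \cite{JS} is the trace-norm guarantee of \cite{JCSX}, quoted
there as $D\leq n_{\min}/(4n)$. This bound is at most $1/(4k)$, which is less
than $1/(k+4)$ for $k\geq2$, and it deteriorates when one cluster is small. The
advantage over this benchmark that \cite{JS} set out to establish therefore
survives the correction.

\appendix

\section{Proof of Lemma~\ref{lem:limits}}
(a) Take $k$ clusters of size $10$, so that $S=100k$. With $P$ as in
Section~\ref{sec:original} and $J_k$ the $k\times k$ all-ones matrix, let
\[
A=K^*+(J_k-2I_k)\otimes P .
\]
The diagonal blocks of $A$ are $J-P$ and all others are $P$. Hence $D=1/10$ and
$\|A-K^*\|_1=10k^2$. Let $\Pi=J_k/k$ and
$L_\pm=\sqrt{k-2}\,\Pi\pm\sqrt2\,(I_k-\Pi)$. Then $L_+L_-^T=J_k-2I_k$, and every
row of $L_\pm$ has squared length $3-4/k$. Since
$A-K^*=(L_+\otimes I)(L_-\otimes P)^T$, we get $\|A\|_{\max}\leq1+(3-4/k)$. At
$t=1/6$,
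\[
F(K^*)-F(A)\geq10k^2-\tfrac{100}{6}(3k-4)=\tfrac{10}{3}(3k^2-15k+20)>0,
\]
because the quadratic has negative discriminant.

(b) Take $C_i=\{i\}\times\mathbb{Z}_{2h}$, so that $S=2hn$. Set the entry of $A$
at $(i,a),(i,b)$ to $1$ unless $a-b=\pm1$. For $i\neq j$, set the entry at
$(i,a),(j,b)$ to $1$ exactly when $a\equiv b\pmod h$. Each node has two
disagreements with each cluster, so $D=1/h$. Let $K'$ be the clustering matrix
that groups the nodes by $a\bmod h$. It agrees with $A$ on all blocks
$C_i\times C_j$ with $i\neq j$. Counting row by row,
\begin{align*}
F(K^*)&=2n(k+ht), & F(K^*+K')&\leq2n(2+2ht),\\
F(0)&=2n(h+k-2), & F(K')&=2n(h-2+ht).
\end{align*}
Thus $K^*+K'$ beats $K^*$ if $t<(k-2)/h$, the zero matrix beats it if
$t>1-2/h$, and $K'$ ties with it if $h=k+2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We bound the change in the $\ell_1$ loss on each block $C_i\times C_j$ using the
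variances of the factor vectors within clusters, and then add up the blocks. We
use $D=d(1-d)$ only as an upper bound on the noise. As \eqref{eq:window} is
strict, we may increase $d$ slightly and assume $d>0$.

\subsection{Notation}
Fix any $K$, let $\rho=\|K\|_{\max}$, and take vectors as in \eqref{eq:factor}.
Put $B_{uv}=|A_{uv}-K^*_{uv}|$. Put $X_{uv}=1-K_{uv}$ if $u,v$ share a cluster,
and $X_{uv}=K_{uv}$ otherwise. Then $|A_{uv}-K_{uv}|=|B_{uv}-X_{uv}|$, and $X=0$
exactly when $K=K^*$. With $\E_{ij}$ the average over $(u,v)\in C_i\times C_j$,
define
\[
m_{ij}=\E_{ij}X_{uv},\qquad g_{ij}=\E_{ij}\bigl(|B_{uv}-X_{uv}|-B_{uv}\bigr).
\]
Let $a_i$ and $b_i$ be the means of $l_u$ and $r_u$ over $C_i$. For $u\in C_i$
put $x_u=l_u-a_i$ and $y_u=r_u-b_i$, and let $\sigma_i^2$ and $\tau_i^2$ be the
means of $|x_u|^2$ and $|y_u|^2$ over $C_i$. Then
\begin{equation}\label{eq:variance}
s_i:=\frac{\sigma_i^2+\tau_i^2}{2}\leq\rho-\frac{|a_i|^2+|b_i|^2}{2}
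\leq\rho-\ip{a_i}{b_i}=\rho-1+m_{ii}.
\end{equation}

\subsection{A Single Block}
\begin{lemma}\label{lem:block}
For all $i,j$ and $0\leq\theta<1-2d$,
\[
g_{ij}\geq\theta m_{ij}-(1+\theta)\,d\,\sigma_i\tau_j ,
\]
with equality only if $m_{ij}=d\,\sigma_i\tau_j$.
\end{lemma}

\begin{proof}
We work on $C_i\times C_j$ and drop the subscripts on $\E$, $g$ and $m$. Let
$Y_{uv}=B_{uv}$ where $X_{uv}>0$, and $Y_{uv}=0$ elsewhere. The row means $p_u$,
column means $q_v$ and overall mean $\bar p$ of $Y$ lie in $[0,D]$, by the
definition of $D$ and the symmetry of $B$. The matrix
\[
W_{uv}=Y_{uv}+\frac{(d-p_u)(d-q_v)}{d-\bar p}
\]
has all row and column means equal to $d$. The added fraction lies in $[0,1]$,
because $d-\bar p\geq d-D=d^2$. It follows that
\begin{equation}\label{eq:pointwise}
|B_{uv}-X_{uv}|-B_{uv}\geq(1-2W_{uv})X_{uv}.
\end{equation}
Indeed, if $X_{uv}\leq0$, the left side is $-X_{uv}$ and $W_{uv}\leq1$. If
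$X_{uv}>0$, the left side is at least $(1-2B_{uv})X_{uv}$ and
$W_{uv}\geq B_{uv}$.

To average \eqref{eq:pointwise}, consider also
\[
V_{uv}=Y_{uv}+\frac{(D-p_u)(D-q_v)}{d-\bar p},
\]
which is non-negative with row and column means at most $D$. Call a matrix
\emph{additive} if it is a function of $u$ plus a function of $v$. Up to
additive matrices, $X_{uv}$ equals $\pm\ip{x_u}{y_v}$, with one sign on the
whole block, and $W_{uv}-d$ equals $V_{uv}$. Both $W_{uv}-d$ and
$\ip{x_u}{y_v}$ have zero row and column means, so they are orthogonal to
additive matrices. Hence, by Cauchy--Schwarz,
\begin{align*}
\E\,(W_{uv}-d)X_{uv}&=\pm\E\,(W_{uv}-d)\ip{x_u}{y_v}
=\pm\E\,V_{uv}\ip{x_u}{y_v}\\
&\leq\bigl(\E\,V_{uv}|x_u|^2\bigr)^{1/2}\bigl(\E\,V_{uv}|y_v|^2\bigr)^{1/2}
\leq D\sigma_i\tau_j .
\end{align*}
Averaging \eqref{eq:pointwise} now gives $g\geq(1-2d)m-2D\sigma_i\tau_j$. With
$z=m-d\sigma_i\tau_j$, this says $g+m\geq2(1-d)z$. Also $g+m\geq0$, since
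$|B_{uv}-X_{uv}|\geq B_{uv}-X_{uv}$. As $0<1+\theta<2(1-d)$, we obtain
$g+m\geq(1+\theta)z$, strictly unless $z=0$.
\end{proof}

\subsection{Summing over the Blocks}
Apply Lemma~\ref{lem:block} with $\theta=t$ when $i=j$ and with $\theta=0$ when
$i\neq j$:
\begin{align*}
F(K)-F(K^*)&=\sum_{i,j}n_in_j\,g_{ij}+t(\rho-1)\sum_in_i^2\\
&\geq t\sum_in_i^2\bigl(\rho-1+m_{ii}-d\sigma_i\tau_i\bigr)
-d\sum_{i,j}n_in_j\,\sigma_i\tau_j\\
&\geq\bigl(t(1-d)-kd\bigr)\sum_in_i^2s_i .
\end{align*}
The last step uses \eqref{eq:variance}, $\sigma_i\tau_i\leq s_i$, and
$n_in_j\sigma_i\tau_j\leq\frac12(n_i^2\sigma_i^2+n_j^2\tau_j^2)$. The
coefficient $t(1-d)-kd$ is positive by \eqref{eq:window}, so $F(K)\geq F(K^*)$.

If $F(K)=F(K^*)$, then every $s_i$ is zero, so $X$ is constant on each block.
Moreover, Lemma~\ref{lem:block} holds with equality on each block, so that
constant is $m_{ij}=d\sigma_i\tau_j=0$. Thus $K=K^*$.

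Finally, if $K\neq K^*$ and $\|K\|_{\max}\leq1=\|K^*\|_{\max}$, then
$F(K)>F(K^*)$ gives $\|A-K\|_1>\|A-K^*\|_1$. This applies in particular to every
other clustering matrix. \qed

\end{document}
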